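# Exact Discrete Quadratic Optimization with Low-Rank-Plus-Sparse Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact maximization of a Hermitian form over vectors of $K$-th roots of unity. Stevens et al. solve this problem in $O(rn^{2r+1})$ time when the objective matrix is positive semi-definite of rank $r$. We extend their theorem to full-rank matrices $Q=VV^\dagger+H$, where $V\in\mathbb C^{n\times r}$ and $H$ is a sparse Hermitian matrix of arbitrary norm and signature. If the graph of $H$ has treedepth $t$, a maximizer lies among at most $e((eK)^tn)^{2r}$ candidates. For fixed $r,K,t$, it can be found deterministically in $O(n^{2r+1})$ time, and in $O(n^{2r+\varepsilon})$ expected time by sampling. If the graph has treewidth $w$, the running time is $n^{O(r(w+1)\log K)}$, and the problem remains polynomial when only $Q$ is given. The candidate bound is tight up to the base of the exponential in $t$. Under the Exponential Time Hypothesis, the exponent for treewidth must grow in proportion to $rw$. The main tool is a bound on the number of affine pieces of a max-plus formula whose exponent does not depend on the depth of the formula.

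## 1 Introduction

Many problems in detection, synchronization and graph partitioning ask for the best assignment of discrete phases to $n$ interacting variables. For a Hermitian matrix $Q\in\mathbb C^{n\times n}$ and an integer $K\ge2$, they take the form
$$\mathrm{OPT}:=\max_{z\in\mathcal A_K^n}z^\dagger Qz,\qquad \mathcal A_K:=\{1,\omega,\dots,\omega^{K-1}\},\quad \omega:=e^{2\pi\mathrm i/K}.\tag{1}$$

Problem (1) is NP-hard, but two kinds of structure make it tractable. The first is low rank. When $Q=VV^\dagger$ has rank $r$, Stevens et al. [1] enumerate $O(rn^{2r-1})$ candidates from a hyperplane arrangement and find a maximizer in $O(rn^{2r+1})$ time. The second is sparsity. When the interaction graph has bounded treewidth, dynamic programming applies [8].

In this work, we show that the two can be present at once:
$$Q=VV^\dagger+H,\qquad V\in\mathbb C^{n\times r},\quad H\text{ Hermitian and sparse}.\tag{2}$$
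An example is a spin system with a few mean-field interactions and arbitrary couplings along a tree. Such a matrix is typically dense and of full rank, so neither method applies. Treating $H$ as noise, as in [1], incurs an additive error $O(n\|H\|_2)$. Our algorithms are exact however large $H$ is.

To see the difficulty, linearize the low-rank term with an auxiliary vector $c\in\mathbb C^r$. If $H=0$, each coordinate is optimized separately, and its decision boundaries are hyperplanes in $c$. If $H\ne0$, the boundary of one coordinate bends wherever the decision of another changes. Counting regions one level of the dynamic program at a time costs a factor polynomial in $n$ per level. Over $t$ levels this gives $(nK^t)^{O(rt)}$, which is only quasi-polynomial even for trees. We show that the factor $n^{2r}$ need be paid only once.

### 1.1 Contributions

1. *Exact algorithms beyond low rank.* If the graph of $H$ has treedepth $t$, we find a maximizer among $e((eK)^tn)^{2r}$ candidates in $O(K^t(eK)^{2rt}n^{2r+1})$ time (Theorem 3). The case $H=0$ is the setting of [1], and we need no general position assumption. The running time is polynomial for every fixed rank, alphabet and treewidth (Corollary 4).
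2. *A faster algorithm by sampling.* For fixed $r,K,t$, an algorithm that is always correct runs in $O(n^{2r+\varepsilon})$ expected time (Theorem 5). This is below the bound of [1], on a larger class of matrices.
3. *Unknown decompositions.* For fixed rank and treewidth, it suffices that a decomposition (2) exists (Theorem 6).
4. *Lower bounds.* The candidate set can have $(2^tn/(8rt))^{2r}$ elements, all of them optimal (Theorem 7). Under the Exponential Time Hypothesis (ETH), the products $rw$ and $rt$ in our exponents are necessary (Theorem 8).

### 1.2 Related Works

Fixed-rank maximization was studied for signs in [2] and for phases in [3]. For $H=0$, fixed $K$ and fixed $r\ge2$, constructing the arrangement as in [4] gives time $O(n^{2r-1})$. We do not improve on that bound for $H=0$. The reduction of convex maximization to vertex enumeration, which underlies our Lemma 1, is developed in [5, 6]. The low-rank term must be positive semi-definite, since a negative rank-one term encodes Partition [6]. Das et al. [7] show under ETH that the exponent must be linear in the rank. Theorem 8 strengthens this, for (2), to the product of rank and treewidth. Del Pia and Khajavirad [9] combine treewidth with arrangements for a different problem, continuous box-constrained programming.

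The closest work concerns parametric dynamic programming. For one real parameter, polynomial bounds are known for bounded treewidth and for formulas [10, 11, 12]. Eppstein [11] left the case of several parameters open, and a complex rank-one term already has two. Ye [13] enumerates the vertices produced by max-plus expressions of fixed depth and dimension. Chillara, Gajjar and Raja [14] give a quasi-polynomial bound for shortest paths with several parameters. We need a bound whose exponent is the dimension alone and which stays polynomial at logarithmic depth.

Our proofs borrow several ideas. Weibel [15] reduced vertex counts for Minkowski sums to sums of few summands. The spaces in Section 3 are modelled on the Varchenko–Gelfand filtration of an arrangement [16]. The algebraic step in Lemma A.1 is the principle that a class without large pseudo-cubes is spanned by functions of few coordinates [17]. The sampling scheme follows Clarkson [18]. The use of repeated copies at separated scales in Theorem 8 recalls lower bounds for parametric shortest paths [19].

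## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and assume $r\ge1$. Running times count exact real operations, including square roots in Section 4.2.

The graph $G(H)$ on $[n]$ has an edge $ij$ whenever $i\ne j$ and $H_{ij}\ne0$. An *elimination forest* is a rooted forest on $[n]$ such that every edge of $G(H)$ joins a vertex to one of its ancestors. Its depth is the largest number of vertices on a root-to-leaf path, and the least possible depth is the *treedepth*. A diagonal matrix has treedepth $1$. A block-diagonal matrix with blocks of size $b$, bordered by $a$ dense rows and columns, has treedepth at most $a+b$.

Let $f:\mathbb R^D\to\mathbb R$ be a maximum of finitely many affine functions. A *piece* of $f$ is an affine function $a$ that agrees with $f$ on a nonempty open set. Its *cell* is the interior of the polyhedron $\{f=a\}$. We write $N(f)$ for the number of pieces. The cells are disjoint, and their closures form a polyhedral subdivision of $\mathbb R^D$. The cells of a sum of such functions are the nonempty intersections of cells of the summands.

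### 2.2 Linearizing the low-rank term

For $z\in\mathcal A_K^n$ and $c\in\mathbb C^r\cong\mathbb R^{2r}$, define
$$a_z(c):=2\operatorname{Re}(z^\dagger Vc)+z^\dagger Hz,\qquad F(c):=\max_z a_z(c).$$
Completing the square gives
$$a_z(c)-\|c\|^2=z^\dagger Qz-\|c-V^\dagger z\|^2.\tag{3}$$
The function $a_z$ determines $V^\dagger z$ and $z^\dagger Hz$, and hence $z^\dagger Qz$. A *candidate set* $\mathcal S$ contains, for each piece $a$ of $F$, one assignment $z$ with $a_z=a$.

**Lemma 1.** *If $z^\star$ maximizes (1), then $a_{z^\star}$ is a piece of $F$. Hence $\mathcal S$ contains a maximizer.*

*Proof.* Put $c^\star=V^\dagger z^\star$. By (3), $a_z(c^\star)\le a_{z^\star}(c^\star)$ for all $z$. Equality forces $V^\dagger z=c^\star$ and $z^\dagger Qz=\mathrm{OPT}$, and so $a_z=a_{z^\star}$. Every other $a_z$ is therefore strictly smaller near $c^\star$. ∎

### 2.3 Max-plus formulas

*Formulas* $f$ and *gates* $g$ on $\mathbb R^D$ are defined recursively by
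$$f=\ell+\sum_{g\in T(f)}g,\qquad g=\max_{k\in[K]}f_{g,k}.$$
Here $\ell$ is affine, $T(f)$ is a possibly empty set of *top gates*, and each branch $f_{g,k}$ is a formula. Gates are nodes of an expression tree, so distinct gates may compute the same function. A maximum of fewer than $K$ branches is padded by repetition.

The *size* of a formula is its total number of gates, and its *depth* is the length of its longest chain of nested gates. Put $\beta:=eK$ and define *weights*
$$W(f):=\sum_{g\in T(f)}W(g),\qquad W(g):=\max\Bigl\{1,\ \beta\max_k W(f_{g,k})\Bigr\}.$$
By induction, a formula of size $S$ and depth at most $t$ has weight at most $\beta^{t-1}S$.

Now take an elimination forest of depth $t$. For a vertex $u$ and an assignment $\alpha$ to its set $\mathrm{anc}(u)$ of proper ancestors, let
$$g_{u,\alpha}(c):=\max_{z_u\in\mathcal A_K}\Bigl\{H_{uu}+2\operatorname{Re}\Bigl[\bar z_u\Bigl(V_{u,:}c+\sum_{v\in\mathrm{anc}(u)}H_{uv}\alpha_v\Bigr)\Bigr]+\sum_{v\text{ child of }u}g_{v,(\alpha,z_u)}(c)\Bigr\}.\tag{4}$$
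Each edge of $G(H)$ is counted at its lower endpoint, so $F$ is the sum of the root gates. This formula has depth $t$ and size at most $K^{t-1}n$.

### 2.4 Warm-Up: One Real Parameter

For $K=2$ and a real vector $V$, the function $F$ depends on one real variable. This is the classical case [10, 11]. A sum has at most as many breakpoints as its summands together, and a maximum has at most as many pieces as its branches together. Thus a formula of size $S$ has at most $1+(K-1)S$ pieces.

In higher dimension the second property survives. The first fails, because two subdivisions can cross. The next section restores both properties for a quantity attached to *sets* of gates.

## 3 Exact Low-Rank-Plus-Sparse Algorithm

Identify functions on $\mathbb R^D$ that agree almost everywhere. For a set $I$ of gates, let $\mathcal F_I$ be the real span of the indicator functions of the cells of $\sum_{g\in I}g$. Define
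$$\mathcal F_I^-:=\sum_{g\in I}\mathcal F_{I\setminus\{g\}},\qquad \mu(I):=\dim\bigl(\mathcal F_I/\mathcal F_I^-\bigr).$$
Thus $\mathcal F_\emptyset$ consists of the constants and $\mu(\emptyset)=1$. Informally, $\mu(I)$ counts the cells that need all gates of $I$ to appear.

**Structural properties.** Appendix A proves three facts.

1. *Few gates interact.* If $|I|>D$, then $\mu(I)=0$ (Lemma A.1).
2. *Sums expand.* $N(f)\le\sum_{J\subseteq T(f)}\mu(J)$ (Lemma A.2).
3. *Maxima expand.* If $R$ contains neither $g$ nor any gate below $g$, then (Lemma A.3)
$$\mu(R\cup\{g\})\le\sum_{k=1}^K\ \sum_{J\subseteq T(f_{g,k})}\mu(R\cup J).\tag{5}$$

Every term on the right of (5) retains all of $R$. This is what keeps the exponent from growing with the depth.

**Candidate set size.**

**Theorem 2 (Pieces of a formula).** *A formula $f$ on $\mathbb R^D$ with at least one gate satisfies*
$$N(f)\le e\,(\beta W(f))^D.$$
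*In particular, if $f$ has size $S$ and depth $t$, then $N(f)\le e((eK)^tS)^D$.*

*Proof sketch.* We show that $\mu(I)\le m^D\prod_{g\in I}(\beta W(g)/m)$ whenever $m\ge1$ bounds the weights in $I$. Expand the heaviest gate by (5). The choice of a branch costs a factor $K$, and the sum over $J$ costs a factor $e$. The full proof is in Appendix B.1. ∎

**Enumeration.** Let $\hat f$ be the sum of fresh copies of all gates of $f$, each copied with everything below it. We call the cells of $\hat f$ the *chambers* of $f$. On a chamber every gate is affine, and the chamber is described by one inequality per branch (Lemma A.4). We can therefore walk from chamber to chamber.

> **Algorithm 1.** Exact solver of (1) for $Q=VV^\dagger+H$.
>
> **Input:** $V$, $H$, $K$, and an elimination forest of $G(H)$.
>
> 1. Build the formula $F$ from (4) and put one of its chambers in a queue.
> 2. While the queue is nonempty, remove a chamber $C$ and do the following.
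>    - Follow maximizing branches down from the roots, and record the resulting assignment.
>    - Compute the facets of $C$.
>    - Evaluate the formula just beyond each facet, and enqueue the chamber found there if it is new.
> 3. Return the best recorded assignment.

**Theorem 3 (Exactness).** *Let $Q=VV^\dagger+H$ with $V\in\mathbb C^{n\times r}$ and $H$ Hermitian, and let an elimination forest of $G(H)$ of depth $t$ be given. Then*
$$|\mathcal S|\le e\bigl((eK)^tn\bigr)^{2r},$$
*and Algorithm 1 solves (1) exactly in $O\bigl(K^t(eK)^{2rt}n^{2r+1}\bigr)$ time. The implied constant depends only on $r$.*

*Proof sketch.* Both $F$ and $\hat F$ have weight $O(\beta^{t-1}n)$. Overlaying $\hat F$ with a slightly translated copy turns each facet into a cell, so Theorem 2 also bounds the number of facets. Each facet costs $O(K^tn)$ time. The full proof is in Appendix B.2. ∎

**Corollary 4 (Treewidth and planarity).** *Fix $r$ and $K$. If $G(H)$ has treewidth at most a fixed $w$, then (1) can be solved exactly in $n^{O(r(w+1)\log K)}$ time. If $G(H)$ is planar, it can be solved exactly in $2^{O(\sqrt n)}$ time.*

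*Proof.* A tree decomposition of width $w$ can be found in linear time [22]. Removing a suitable bag leaves components of at most half the size. Place that bag on a path and attach the forests obtained recursively for the components. This gives $t\le(w+1)(1+\log_2n)$. Planar graphs have balanced separators of size $O(\sqrt n)$, computable in linear time [23], and the same recursion gives $t=O(\sqrt n)$. Apply Theorem 3. ∎

When $H$ is diagonal, $F-\operatorname{tr}H$ is positively homogeneous, so every cell meets one of the hyperplanes $\operatorname{Re}c_1=\pm1$. Theorem 2 with $D=2r-1$ then recovers the $O(n^{2r-1})$ candidates of [1]. By Theorem 7, the extra factor $n$ is unavoidable once $t=2$.

## 4 Extensions

### 4.1 Sampling Gates

Algorithm 1 reads the whole formula at every step. On a small simplex, however, most gates are affine and can be removed. Random sampling produces such simplices.

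**Theorem 5 (Randomized exact algorithm).** *Fix $r,K,t$ and $\varepsilon>0$. On the input of Theorem 3, a randomized algorithm always returns a maximizer of (1) and runs in $O(n^{2r+\varepsilon})$ expected time.*

*Proof sketch.* Sample about $\rho\log n$ gates and triangulate their chambers. There are $O((\rho\log n)^{2r})$ simplices, and on each of them all but a $1/\rho$ fraction of the gates are affine. Recurse, with $\rho$ a small power of $n$. The full proof is in Appendix C.1. ∎

### 4.2 Unknown Decompositions

The decomposition (2) need not be unique. It is enough to recover one up to a bounded number of rows and columns.

**Theorem 6 (Finding a decomposition).** *Fix $r$ and $w$. Suppose $Q$ has a decomposition (2) in which $G(H)$ has treewidth at most $w$. Given only $Q$, one can compute in polynomial time a decomposition $Q=V'V'^\dagger+H'$ in which $V'$ has at most $r$ columns and $G(H')$ has treewidth $O(r^3(w+1)^2)$. Hence, for fixed $K$, problem (1) is solvable in polynomial time from $Q$ alone.*

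*Proof sketch.* After boundedly many rows of $V$ are discarded, the others contain many disjoint bases of their span. By sparsity, several of these bases have no edges of $G(H)$ between them. We guess these bases and recover almost every other row by majority vote. The full proof is in Appendix C.2. ∎

## 5 Lower Bounds

Adding a multiple of the identity to $H$ does not change the maximizers. Both results below therefore hold with $H$ and $Q$ positive semi-definite.

**Theorem 7 (Many optimal candidates).** *Let $K,t\ge2$ and $r,m\ge1$, and put $n=2r(t-1)m+1$. There is an instance (2) of treedepth at most $t$ whose maximizers give at least $(2^tn/(8rt))^{2r}$ distinct vectors $V^\dagger z$. In particular, $|\mathcal S|$ is at least this large.*

The proof is in Appendix D.1. The next bound applies to all algorithms, whether or not they enumerate candidates. Its inputs have entries in $\mathbb Q(\omega)$ and include the decomposition (2), and $L$ denotes their bit length.

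**Theorem 8 (The exponents multiply).** *Assume ETH and fix $K\ge2$. There is $\gamma>0$ such that:*

*(a) for all $r,w\ge1$ with $\gamma rw\ge1$, instances of rank at most $r$ and treewidth at most $w$ cannot be solved in $O(L^{\gamma rw})$ time;*

*(b) for every fixed $r\ge2$, instances of rank at most $r$ and treedepth at most $t$ cannot be solved in $2^{\gamma rt}L^{O(1)}$ time.*

*Proof sketch.* Split the variables of an arbitrary instance into $rk$ blocks. Place copies of the blocks on a forest so that every two blocks are adjacent somewhere. One rank-one term, together with couplings along binomial trees of size at most $2^k$, forces all copies of $k$ different blocks to be consistent. The full proof is in Appendix D.2. ∎

The best base of the exponential in $t$ in the candidate bound lies between $2$ and $eK$. We leave its value open.

## Appendix A. Auxiliary Lemmas

**Lemma A.1 (Few gates interact).** *If $|I|>D$, then $\mu(I)=0$.*

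*Proof.* Otherwise there is a nonzero linear functional $\lambda$ on $\mathcal F_I$ that vanishes on $\mathcal F_I^-$. Consider tuples $\tau=(C_g)_{g\in I}$, where $C_g$ is a cell of $g$. Call $\tau$ *active* if $\lambda(\prod_g\mathbf 1_{C_g})\ne0$. Active tuples exist, and their cells have a common point.

For an active tuple and any $h\in I$,
$$\sum_{C\text{ cell of }h}\lambda\Bigl(\mathbf 1_C\prod_{g\ne h}\mathbf 1_{C_g}\Bigr)=\lambda\Bigl(\prod_{g\ne h}\mathbf 1_{C_g}\Bigr)=0.$$
Hence there is another active tuple that differs from it exactly in position $h$.

Choose one common point for each active tuple. For a cell $C$, let $\tilde C\subseteq C$ be the convex hull of the chosen points lying in $C$. For active $\tau$, the set $\bigcap_g\tilde C_g$ is nonempty and compact, so it has a lexicographically smallest point $p(\tau)$. Take an active $\tau$ for which $p:=p(\tau)$ is lexicographically largest.

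The set $X=\{x:x<_{\rm lex}p\}$ is convex and misses $\bigcap_g\tilde C_g$. By Helly's theorem, some $D+1$ of the sets $X$ and $\tilde C_g$ have empty intersection. One of them is $X$, since all the others contain $p$. As $|I|>D$, there is $h\in I$ such that $X$ misses $\bigcap_{g\ne h}\tilde C_g$.

Let $\tau'$ be an active tuple that differs from $\tau$ exactly in position $h$. Then $p(\tau')\notin X$. Also $p(\tau')\ne p$, because the two points lie in different cells of $h$. So $p(\tau')>_{\rm lex}p$, a contradiction. ∎

For a set $R$ of gates and an open set $X$, put
$$\nu_R(X):=\dim\bigl(\mathbf 1_X\mathcal F_R\,/\,\mathbf 1_X\mathcal F_R^-\bigr).$$
If $X\subseteq X'$, multiplication by $\mathbf 1_X$ maps the quotient for $X'$ onto the quotient for $X$. Hence $\nu_R(X)\le\nu_R(X')$.

Let $T$ be a set of gates disjoint from $R$, and let $C$ range over the cells of $\sum_{g\in T}g$. Then
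$$\mathcal F_{T\cup R}=\bigoplus_C\mathbf 1_C\mathcal F_R,\qquad \sum_{h\in R}\mathcal F_{(T\cup R)\setminus\{h\}}=\bigoplus_C\mathbf 1_C\mathcal F_R^-.$$
Consequently,
$$\sum_C\nu_R(C)=\dim\Bigl(\mathcal F_{T\cup R}\Big/\sum_{h\in R}\mathcal F_{(T\cup R)\setminus\{h\}}\Bigr).\tag{6}$$

**Lemma A.2 (Sums).** *If $R\cap T(f)=\emptyset$, then*
$$\sum_{C\text{ cell of }f}\nu_R(C)\le\sum_{J\subseteq T(f)}\mu(R\cup J).$$
*For $R=\emptyset$ the left side is $N(f)$.*

*Proof.* Put $T=T(f)$. For each $I\subseteq T\cup R$, choose a complement $U_I$ of $\mathcal F_I^-$ in $\mathcal F_I$, so that $\dim U_I=\mu(I)$. Induction on $|I|$ gives $\mathcal F_I=\sum_{I'\subseteq I}U_{I'}$. If $I$ omits an element of $R$, then $U_I$ vanishes in the quotient (6). That quotient is therefore spanned by the spaces $U_{R\cup J}$ with $J\subseteq T$. ∎

**Lemma A.3 (Maxima).** *Inequality (5) holds.*

*Proof.* For $T=\{g\}$, the denominator in (6) is contained in $\mathcal F^-_{R\cup\{g\}}$. Thus
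$$\mu(R\cup\{g\})\le\sum_{C\text{ cell of }g}\nu_R(C).$$
Each piece $a$ of $g$ is a piece of some branch $f_{g,k}$. Since $a\le f_{g,k}\le g$ everywhere, the cell of $a$ in $g$ is contained in the cell of $a$ in $f_{g,k}$. Distinct pieces of $g$ give distinct pairs $(k,a)$. By monotonicity of $\nu_R$,
$$\sum_{C\text{ cell of }g}\nu_R(C)\le\sum_k\ \sum_{C'\text{ cell of }f_{g,k}}\nu_R(C').$$
Apply Lemma A.2 to each branch. ∎

**Lemma A.4 (Chambers).** *Let $C$ be a chamber of $f$, and let $a_g$ and $a_{g,k}$ be the affine functions that agree on $C$ with $g$ and $f_{g,k}$. Then*
$$\overline C=\{x:\ a_{g,k}(x)\le a_g(x)\text{ for all }g,k\}.$$

*Proof.* On the open set $C$ we have $a_g=\max_ka_{g,k}$. So the inequalities hold on $\overline C$, and $a_g$ is one of the functions $a_{g,k}$. Conversely, suppose the inequalities hold at $x$. Induction from the innermost gates gives $f_{g,k}(x)=a_{g,k}(x)$ and $g(x)=a_g(x)$ for all $g,k$. Then $\hat f(x)=\sum_ga_g(x)$, which means $x\in\overline C$. ∎

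## Appendix B. Omitted Material from Section 3

### B.1 Proof of Theorem 2

Let $I$ be a set of gates of $f$, none below another. We claim that
$$\mu(I)\le m^D\prod_{g\in I}\frac{\beta W(g)}m\tag{7}$$
for every $m\ge1$ such that $m\ge W(g)$ for all $g\in I$.

We use induction on the number of gates in or below $I$. For $I=\emptyset$ the claim reads $1\le m^D$, and for $|I|>D$ it follows from Lemma A.1.

If $1\le|I|\le D$, the right side of (7) is nondecreasing in $m$. We may therefore take $m=W(g)$, where $g$ is a heaviest gate of $I$. Put $R=I\setminus\{g\}$ and
$$\Pi=m^D\prod_{h\in R}\frac{\beta W(h)}m.$$
Every branch has $W(f_{g,k})\le m/\beta$. So the induction hypothesis applies, with this $m$, to every term on the right of (5), and
$$\mu(I)\le\Pi\sum_{k=1}^K\ \prod_{h\in T(f_{g,k})}\Bigl(1+\frac{\beta W(h)}m\Bigr)\le\Pi\sum_{k=1}^Ke^{\beta W(f_{g,k})/m}\le\Pi\,Ke.$$
Since $Ke=\beta W(g)/m$, this proves (7).

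Finally, take $m=\beta W(f)$. Lemma A.2 and (7) give
$$N(f)\le m^D\prod_{g\in T(f)}\Bigl(1+\frac{\beta W(g)}m\Bigr)\le e\,m^D.\qquad∎$$

### B.2 Proof of Theorem 3

We use two standard results in fixed dimension. A linear program with $q$ constraints can be solved in $O(q)$ time [20]. The $h$ extreme points among $q$ given points can be found in $O(qh)$ time [21]. By polarity about an interior point, the $h$ facets of a full-dimensional polyhedron given by $q$ inequalities can be found in $O(q(h+1))$ time.

*Step 1: Weights.* Put $D=2r$. Suppose $u$ is at level $j$ of the forest, with roots at level $1$, and has $n_u$ vertices in its subtree. Induction from the leaves gives $W(g_{u,\alpha})\le\beta^{t-j}n_u$. There are $K^{j-1}$ choices of $\alpha$, and subtrees rooted at the same level are disjoint. Hence
$$W(F)\le\beta^{t-1}n,\qquad W(\hat F)\le\sum_{j=1}^tK^{j-1}\beta^{t-j}n\le2\beta^{t-1}n.$$
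Theorem 2 gives the bound on $|\mathcal S|=N(F)$. It also shows that there are $O((\beta^tn)^D)$ chambers.

*Step 2: Adjacencies.* Choose a vector $v$ parallel to no facet of any chamber, and a sufficiently small $\eta>0$. Suppose $C$ and $C'$ share a facet and $v$ points from $C$ into $C'$. Then $C\cap(C'-\eta v)$ is nonempty, so it is a cell of $\hat F(x)+\hat F(x+\eta v)$. Distinct pairs give distinct cells, and this formula has weight $2W(\hat F)$. By Theorem 2, there are $O((\beta^tn)^D)$ adjacent pairs.

*Step 3: Moving between chambers.* Given vectors $p$ and $v$, consider the point
$$p+\eta v+\eta^2e_1+\dots+\eta^{D+1}e_D$$
for infinitesimal $\eta>0$. Distinct affine functions take distinct values there, and they can be compared in $O(1)$ time. One pass through the formula thus finds all $a_g$ and $a_{g,k}$ for the chamber containing this point. The pass takes $O(K^tn)$ time.

Start with $p=v=0$. By Lemma A.4, a chamber is given by at most $K^tn$ inequalities. If it has $h$ facets, we find them, and a relative interior point $p$ of each, in $O(K^tn(h+1))$ time. Taking $v$ to be the outer normal at $p$ gives the neighboring chamber.

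Visited chambers are stored in a balanced search tree, keyed by the piece $\sum_ga_g$ of $\hat F$. A lookup takes $O(\log(\beta^tn))=O(K^tn)$ time. Summing over chambers and adjacent pairs gives total time $O(K^tn(\beta^tn)^D)$, which also covers the construction of (4).

*Step 4: Correctness.* The adjacency graph of the chambers is connected, so all chambers are visited. Every cell of $F$ contains a chamber. On that chamber, following maximizing branches gives an assignment $z$ such that $a_z$ is the piece of $F$ there, and $z^\dagger Qz$ is read from the coefficients of $a_z$. The recorded assignments thus include a candidate set, and Lemma 1 applies. ∎

## Appendix C. Omitted Material from Section 4

### C.1 Proof of Theorem 5

Throughout, $D=2r$, $K$ and $t$ are fixed, and $n$ is sufficiently large. A *flag* of a $D$-dimensional polytope is a chain of faces $X_0\subset\dots\subset X_D$ with $\dim X_j=j$. Flags correspond to the full-dimensional simplices of the barycentric subdivision.

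**Lemma C.1.** *If $f$ has size $M\ge1$ and depth at most $t$, then the closures of its bounded chambers have $O(M^D)$ flags in total.*

*Proof.* Call the functions $g-f_{g,k}\ge0$ *slacks*. They are affine on each closed chamber. By Lemma A.4, a face of a closed chamber is determined by the slacks that vanish on it.

For a flag of $\overline C$, choose $x_j$ in the relative interior of $X_j$. For small $\eta>0$, put
$$x=x_0+\sum_{j=1}^D\eta^j(x_j-x_0)\in C.$$
Let $s$ be a slack and $j<D$. If $s$ vanishes on $X_j$, then $s(x)=O(\eta^{j+1})$. Otherwise $s(x)=\Omega(\eta^j)$. Fix $\eta$ small enough for all flags and slacks. Then $s(x)<\eta^{j+1/2}$ in the first case and $s(x)>\eta^{j+1/2}$ in the second.

Add to $\hat f$ the gates $\max\{g-\eta^{j+1/2},\,f_{g,k}\}$ for all $g$, $k$ and $0\le j<D$. The new formula has size $O(M)$ and depth at most $t+1$. Each point $x$ above lies in one of its cells. That cell determines $C$ and all the comparisons just described, and so it determines the flag. By Theorem 2 there are $O(M^D)$ cells. ∎

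*The algorithm.* Let $\rho=n^\delta$ for a small constant $\delta>0$. A subproblem consists of a full-dimensional simplex $\Delta$ and a formula $f$ that equals $F$ on $\Delta$. Initially $f=F$, and $\Delta$ contains all vectors $V^\dagger z$ in its interior.

A gate *crosses* a simplex if it is not affine on it. A convex function is affine on a simplex exactly when its value at the barycenter is the mean of its values at the vertices. Hence $D+2$ evaluations of $f$ identify the crossing gates and the affine restrictions of all other gates.

Let $S$ be the size of $f$. If $S=0$, then $f$ is a piece of $F$, and we record it. Otherwise we proceed as follows, for a large constant $\lambda$.

1. Sample each gate independently with probability $p=\min\{1,\lambda\rho\ln n/S\}$. Let $f'$ be the sum of copies of the sampled gates and of the $D+1$ gates $\max\{0,\ell_i\}$, where the $\ell_i$ define the facets of $\Delta$. Resample if $f'$ has size greater than $M:=4t\lambda\rho\ln n+D+1$.
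2. Barycentrically subdivide the closed chambers of $f'$ inside $\Delta$. Return to step 1 if some resulting simplex is crossed by more than $S/\rho$ gates of $f$.
3. For each simplex, replace the outermost non-crossing gates of $f$ by their affine restrictions, and recurse. At most $S/\rho$ gates remain.

*Success of a trial.* Each gate lies in the subtrees of at most $t$ gates. The sampled copies therefore have expected total size at most $ptS$. By Markov's inequality, step 1 fails with probability at most $1/4$.

By Theorem 2, every gate has $n^{O(1)}$ pieces. Consider the arrangement of all hyperplanes $\{a=a'\}$, where $a$ and $a'$ are pieces of a common gate. It has $n^{O(1)}$ faces, and the face containing a point determines which pieces are maximal there. A gate is affine on a simplex exactly when one of its pieces is maximal at all $D+1$ vertices. Hence only $n^{O(1)}$ sets of gates occur as the crossing set of a simplex.

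The sample misses a given set of more than $S/\rho$ gates with probability at most $n^{-\lambda}$. For large $\lambda$, it meets all crossing sets of that size with probability at least $3/4$. No sampled gate crosses a simplex of step 2, so in this event step 2 succeeds. The expected number of trials is thus at most $2$.

*Running time.* By Lemma C.1, a subproblem has $O(M^D)$ children. The chambers of $f'$ are listed as in Appendix B.2. A trial takes $O(SM^{c})$ time, where $c$ depends only on $D$.

Put $S_0=K^{t-1}n$. Formulas at level $j$ of the recursion have size at most $S_0\rho^{-j}$. They contain a gate only if $\rho^j\le S_0$, so there are $O(1/\delta)$ levels. The expected work at such a level is
$$O\bigl(M^{Dj+c}S_0\rho^{-j}\bigr)\le S_0\,\rho^{(D-1)j+c}(\log n)^{O(1/\delta)}\le n^{D+c\delta}(\log n)^{O(1/\delta)}.$$
Choose $\delta<\varepsilon/c$.

*Output.* The final simplices cover the initial one. By the proof of Lemma 1, the piece of every maximizer is recorded. Among the recorded pieces $2\operatorname{Re}(s^\dagger\,\cdot\,)+q$, choose one maximizing $\|s\|^2+q$; this maximum is $\mathrm{OPT}$. Evaluate (4) at $s$ to find $z$ with $a_z(s)=F(s)$. By (3),
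$$z^\dagger Qz\ge F(s)-\|s\|^2\ge\|s\|^2+q=\mathrm{OPT}.\qquad∎$$

### C.2 Proof of Theorem 6

In a graph of treewidth at most $w$, any $q$ vertices span at most $wq$ edges. Put
$$m=2w+3,\qquad M=(2wr+1)m,\qquad \kappa=r(r+1)M+(w+1)rm.$$

*Step 1: Many bases.* Repeatedly remove from the rows of $V$ a basis of the span of the remaining rows, allowing empty bases. The spans form a decreasing chain with at most $r+1$ distinct members. So among the first $(r+1)M$ bases, some $M$ consecutive ones span the same space $U$, of dimension $r'\le r$.

Let $X$ index the rows removed before these bases, so that $|X|\le r(r+1)M$. Every row outside $X$ lies in $U$. Write these rows as $y_i\in\mathbb C^{1\times r'}$ in an orthonormal basis of $U$. Then $(VV^\dagger)_{ij}=y_iy_j^\dagger$ for $i,j\notin X$. If $r'=0$, then $G(Q)$ has treewidth at most $w+|X|$, and $V'=0$ suffices. Assume $r'\ge1$.

*Step 2: Nonadjacent bases.* Join two of the $M$ bases if $G(H)$ has an edge between them. This auxiliary graph has at most $wrM$ edges. By Turán's theorem, it has an independent set of size $M/(2wr+1)=m$. Let $A_1,\dots,A_m$ be the corresponding index sets and $A$ their union.

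Let $Y_j$ be the invertible matrix with rows $y_i$, $i\in A_j$. For $j\ne k$ we have $Q_{A_j,A_k}=Y_jY_k^\dagger$. Therefore
$$Y_1Y_1^\dagger=Q_{A_1,A_2}\,Q_{A_3,A_2}^{-1}\,Q_{A_3,A_1}.$$
After a change of orthonormal basis in $U$, the matrix $Y_1$ is the Cholesky factor of the right side. The remaining matrices are $Y_j=Q_{A_j,A_1}(Y_1^\dagger)^{-1}$.

*Step 3: Voting.* Define row $i$ of $V'$ as the majority value of the $m$ vectors $Q_{i,A_j}(Y_j^\dagger)^{-1}$, or as $0$ if there is no majority. For $i\notin X\cup A$, the $j$-th vector equals $y_i$ unless $i$ has a neighbor in $A_j$. So the vote returns $y_i$ unless $i$ has at least $w+2$ neighbors in $A$.

The set $X'$ of these exceptional indices satisfies $(w+2)|X'|\le w(|X'|+|A|)$, whence $|X'|\le wrm/2$. Thus $H'=Q-V'V'^\dagger$ agrees with $H$ outside the rows and columns indexed by $X\cup A\cup X'$. There are at most $\kappa$ such indices, so $G(H')$ has treewidth at most $w+\kappa$.

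*Step 4: Search.* Given $A_1,\dots,A_m$, the construction uses only $Q$. Try $V'=0$ and all $n^{O(rm)}$ choices of these sets, skipping those for which an inverse or the Cholesky factor does not exist. Accept a choice if $G(H')$ has treewidth at most $w+\kappa$, which can be tested in linear time [22]. Some choice is accepted, and Corollary 4 applies to any accepted choice. ∎

## Appendix D. Omitted Material from Section 5

Both proofs simulate binary variables. For a reference variable $z_0$, define the Hermitian form
$$P(z):=\sum_{j\ne0}\bigl(|z_j-z_0|^2+|z_j-\omega z_0|^2\bigr).$$
Its $j$-th term equals $4-2\operatorname{Re}(\bar z_jz_0(1+\omega))$. Hence $P$ is minimized exactly when every $z_j$ lies in $\{z_0,\omega z_0\}$. For $K=2$ this is every assignment. Equivalently, each linear form $\xi_j:=(z_j-z_0)/(\omega-1)$ takes a value in $\{0,z_0\}$.

### D.1 Proof of Theorem 7

Besides $z_0$, take a block of $t-1$ variables for each pair $(a,j)\in[2r]\times[m]$, and put $y_{a,j}=\sum_{i=0}^{t-2}2^i\xi_{a,j,i}$. Define $V$ and $H$ by
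$$(V^\dagger z)_k=\sum_jy_{2k-1,j}+\mathrm i\sum_jy_{2k,j},$$
$$z^\dagger Hz=-\Lambda P(z)-\sum_{a,j}\Bigl(m|y_{a,j}|^2+(2j-1-m)\operatorname{Re}(\bar z_0y_{a,j})\Bigr).$$
Removing $z_0$ disconnects the blocks from each other, so the treedepth is at most $t$.

For large $\Lambda$, every maximizer minimizes $P$. Then $y_{a,j}=z_0Y_{a,j}$, where the integers $Y_{a,j}$ range freely over $\{0,\dots,2^{t-1}-1\}$. Put $X_a=\sum_jY_{a,j}$. Up to an additive constant, the objective is
$$\sum_{a=1}^{2r}\Bigl(X_a^2-\sum_{j=1}^m\ \sum_{q=0}^{Y_{a,j}-1}\bigl(2(mq+j)-1\bigr)\Bigr).$$
The inner double sum adds $X_a$ distinct positive odd numbers, so it is at least $X_a^2$. Equality holds when $Y_{a,j}$ counts the elements of $[X_a]$ congruent to $j$ modulo $m$.

Every integer vector $(X_a)$ with $0\le X_a\le m(2^{t-1}-1)$ therefore arises from a maximizer with $z_0=1$, and these maximizers have distinct vectors $V^\dagger z$. Their number is at least $(m2^{t-2})^{2r}\ge(2^tn/(8rt))^{2r}$. By Lemma 1, they give distinct pieces of $F$. ∎

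### D.2 Proof of Theorem 8

*Step 1: A hard instance.* Under ETH there is $\gamma_0>0$ such that Max-Cut on multigraphs with $N$ vertices and $O(N^2)$ edges cannot be solved in $O(2^{\gamma_0N})$ time. This follows from the sparsification lemma [24] and the standard linear-size reduction through Not-All-Equal-3-SAT.

Add a reference variable $z_0$. For a sufficiently large integer $\Lambda=O_K(N^2)$, the maximizers of
$$\sum_{ij\in E}|z_i-z_j|^2-\Lambda P(z)$$
encode maximum cuts. It thus suffices to reduce from maximizing $x^\dagger Ax$ over $\mathcal A_K^N$, where $A$ is Hermitian with entries of $O(\log N)$ bits in $\mathbb Z[\omega]$.

*Step 2: The forest.* Choose integers $k,b$ with $rk\ge2$ and $rkb\ge N$. After adding dummy variables, split $x$ into $rk$ blocks of $b$ variables, with labels $(i,\ell)\in[r]\times[k]$.

The binomial tree $\mathcal T_{i,\ell}$ has a root labelled $(i,\ell)$, whose children are the roots of copies of $\mathcal T_{i,1},\dots,\mathcal T_{i,\ell-1}$. It has $2^{\ell-1}$ nodes. If $u$ has label $(i,\ell')$ and $\ell<\ell'$, write $u(\ell)$ for its child labelled $(i,\ell)$.

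For every pair of distinct labels, take fresh copies of the two corresponding trees and join their roots by an edge. Give each node $u$ its own variables $z_{u,1},\dots,z_{u,b}$. The total number of variables is $n\le b(rk)^22^k$.

Call an assignment *consistent* if nodes with equal labels have equal values. Consistent assignments correspond to vectors $x$. Place each diagonal term of $x^\dagger Ax$, and each conjugate pair of off-diagonal terms, once on a node or edge carrying the required labels. The resulting form $\Psi(z)$ equals $x^\dagger Ax$ on consistent assignments. It always satisfies $|\Psi(z)|\le\sigma:=\sum_{j,j'}|A_{jj'}|$.

*Step 3: Enforcing consistency.* Put $y_u=\sum_{j=1}^b(K+1)^jz_{u,j}$, so that $|y_u|\le Y:=2(K+1)^b$. Distinct roots of unity are at distance at least $4/K$. If $j$ is the highest position in which two assignments to a node differ, their values of $y_u$ therefore differ by at least $(K+1)^j(4/K-2/K)\ge1$.

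Let $\mathbb E_{i,\ell}$ denote the average over nodes $u$ labelled $(i,\ell)$. Put $m_{i,\ell}=\mathbb E_{i,\ell}\,y_u$ and $\theta=1/(8nk^2Y^2)$, and define
$$\Phi_i=\Bigl|\sum_\ell\theta^\ell m_{i,\ell}\Bigr|^2-\sum_\ell\theta^{2\ell}\,\mathbb E_{i,\ell}|y_u|^2-2\sum_{\ell<\ell'}\theta^{\ell+\ell'}\,\mathbb E_{i,\ell'}\operatorname{Re}\bigl(\bar y_{u(\ell)}y_u\bigr).$$
Expanding the square gives
$$\Phi_i=-\sum_\ell\theta^{2\ell}\,\mathbb E_{i,\ell}|y_u-m_{i,\ell}|^2+2\sum_{\ell<\ell'}\theta^{\ell+\ell'}\,\mathbb E_{i,\ell'}\operatorname{Re}\bigl((\bar m_{i,\ell}-\bar y_{u(\ell)})\,y_u\bigr).$$

If the nodes labelled $(i,\ell)$ agree for every $\ell$, then $\Phi_i=0$. Otherwise let $\ell_0$ be the least index at which they disagree. All terms with $\ell<\ell_0$ vanish, the variance at $\ell_0$ is at least $1/(2n)$, and each remaining cross term has $\ell+\ell'\ge2\ell_0+1$. Hence
$$\Phi_i\le-\frac{\theta^{2\ell_0}}{2n}+2k^2Y^2\theta^{2\ell_0+1}=-\frac{\theta^{2\ell_0}}{4n}\le-\frac{\theta^{2k}}{4n}.$$

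Take an integer $\Gamma$ with $\Gamma^2>8n\sigma\theta^{-2k}$, and set
$$z^\dagger Qz=\Psi(z)+\Gamma^2\sum_{i=1}^r\Phi_i.$$
Every inconsistent assignment has value below $-\sigma$. The maximizers are therefore exactly the consistent copies of the maximizers of $x^\dagger Ax$.

*Step 4: Parameters.* The $r$ leading squares form $\|V^\dagger z\|^2$, with $(V^\dagger z)_i=\Gamma\sum_\ell\theta^\ell m_{i,\ell}$. All other terms form $z^\dagger Hz$, and they couple only variables in equal or adjacent nodes of a forest. So $G(H)$ has treewidth at most $2b-1$. All entries have bit length polynomial in $r,k,b$. Put $\gamma=\gamma_0/6$.

For (a), take $b=\lceil w/2\rceil$ and $k=\lceil N/(rb)\rceil$. The treewidth is at most $w$, and the instance has length $L=O(8^k)$ and is built in $O(8^k)$ time. Since $\gamma rw\ge1$ and $w\le2b$, an $O(L^{\gamma rw})$ algorithm would solve Max-Cut in total time
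$$O(8^{\gamma rwk})=O(2^{6\gamma N})=O(2^{\gamma_0N}).$$

For (b), take $k=1$ and $b=\lceil N/r\rceil$. Every component of the forest has two nodes, so the treedepth is at most $t=2b$, and $L=N^{O(1)}$. A $2^{\gamma rt}L^{O(1)}$ algorithm would solve Max-Cut in time $2^{2\gamma N}N^{O(1)}$. Both conclusions contradict Step 1. ∎

## References

[1] R. Stevens, F. Liao, B. Su, T. Hadjidimoulas, J. Li, A. Kyrillidis. Exploiting low-rank objective structure in discrete quadratic optimization. arXiv:2602.20376, 2026.

[2] J.-A. Ferrez, K. Fukuda, T. Liebling. Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. *European J. Oper. Res.* 166, 2005.

[3] A. Kyrillidis, G. Karystinos. Fixed-rank Rayleigh quotient maximization by an MPSK sequence. *IEEE Trans. Commun.* 62, 2014.

[4] H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15, 1986.

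[5] S. Onn, U. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.* 32, 2004.

[6] M. Soltanalian, A. Mousavi. The rank-collapse principle for quadratic optimization. arXiv:2608.07828, 2026.

[7] A. Das et al. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.

[8] Y. Crama, P. Hansen, B. Jaumard. The basic algorithm for pseudo-Boolean programming revisited. *Discrete Appl. Math.* 29, 1990.

[9] A. Del Pia, A. Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

[10] D. Fernández-Baca, G. Slutzki. Parametric problems on graphs of bounded tree-width. *J. Algorithms* 16, 1994.

[11] D. Eppstein. The parametric closure problem. arXiv:1504.04073, 2015.

[12] P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.

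[13] Y. Ye. Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses. arXiv:2605.10219, 2026.

[14] S. Chillara, K. Gajjar, N. Raja. Shortest paths with linear edge weights. Preprint, 2026.

[15] C. Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete Comput. Geom.* 47, 2012.

[16] A. Varchenko, I. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21, 1987.

[17] S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[18] K. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.* 2, 1987.

[19] K. Mulmuley, P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* 63, 2001.

[20] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM* 31, 1984.

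[21] K. Clarkson. More output-sensitive geometric algorithms. *FOCS*, 1994.

[22] H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.

[23] R. Lipton, R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.

[24] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
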